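\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumerate}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\Rn}{\mathbb{R}^{n\times n}_{\geq 0}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\blkdiag}{blkdiag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{On the Number of Delays Needed for a\\ Nonnegative Hessenberg Form}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many zeros must be appended to the spectrum of a nonnegative $n\times n$ matrix to obtain the spectrum of a nonnegative Hessenberg matrix. Finitely many always suffice, and $O(n^3\gamma^{-1}\log(n/\gamma))$ suffice if the relative spectral gap $\gamma$ is positive. For the discretization $I+hM$ of a fixed Metzler matrix, only two things can happen as $h\to0$. No zeros are needed if $M$ has the spectrum of a Metzler Hessenberg matrix, and otherwise their number is of exact order $1/h$. The second case occurs on a nonempty open set in every dimension $n\geq10$. In these dimensions there is thus no bound in terms of $n$ alone, and the dependence of our bound on $\gamma$ is optimal up to the logarithm. For invertible nonderogatory matrices, the results hold for similarity after adjoining a delay line. Whether the number is bounded for $6\leq n\leq9$ is not decided here.
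\end{abstract}

\section*{Introduction}
Every real square matrix is similar to an upper Hessenberg matrix, but the reduction need not preserve nonnegativity. Grussler and Rantzer \cite{GR} determined which nonnegative $3\times3$ matrices have a nonnegative Hessenberg form, and proved that Metzler matrices of order at most four have a Metzler Hessenberg form. When a nonnegative form is missing, a natural remedy is to add states that only delay the signal, and hence only contribute the eigenvalue zero. This leads to the following question:
\begin{center}
\emph{How many delays does it take to reach a nonnegative Hessenberg form?}
\end{center}
For $A\in\Rn$, let $\nu(A)$ be the least $m\geq0$ such that $z^m\det(zI-A)$ is the characteristic polynomial of a nonnegative Hessenberg matrix. If $A$ is invertible and nonderogatory, this is also the least $m$ such that the direct sum of $A$ and the $m\times m$ shift matrix is similar to a nonnegative Hessenberg matrix. Our results are:
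\begin{enumerate}[I.]
\item $\nu(A)$ is always finite. If $A$ has relative spectral gap $\gamma>0$, then
$\nu(A)\leq 550\,n^3\gamma^{-1}\log(24n/\gamma)$.
\item Let $M$ be a fixed Metzler matrix and $h>0$ sufficiently small. If $M$ is cospectral with a Metzler Hessenberg matrix, then $\nu(I+hM)=0$. Otherwise, $\nu(I+hM)$ and $\nu(e^{hM})$ lie between two positive multiples of $1/h$.
\item For every $n\geq10$, the second case occurs on a nonempty open set. In particular, $\nu$ is unbounded on the positive $n\times n$ matrices with distinct eigenvalues.
\end{enumerate}
In order four, a sufficiently dominant diagonal guarantees a nonnegative Hessenberg form \cite{GR}. From order ten on, it can have the opposite effect: by II and III, $\nu(M+sI)$ may grow linearly in $s$.

The number $\nu(A)$ also has a meaning for positive systems. By a lemma of Liu \cite[Lemma~3]{Liu}, a transfer function $1/p(z)$ with monic $p$ has a discrete-time positive realization of order $\deg p$ if and only if $p$ is the characteristic polynomial of a nonnegative Hessenberg matrix. Thus, $\nu(A)$ is the shortest input delay after which $1/\det(zI-A)$ has a realization that is both minimal and positive. For a system sampled with period $h$, this delay lasts $h\nu$ units of time. In the second case of II, that duration stays bounded under faster sampling, but it does not tend to zero.

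The closest earlier results concern the nonnegative inverse eigenvalue problem. The Hessenberg realizations of Torre-Mayo et al.\ \cite{TM} and of Verbeken and Ginis \cite{VG} show that $\nu(A)=0$ for $n\leq5$. Boyle and Handelman \cite{BH} characterized the nonzero spectra of primitive matrices, without prescribing a zero pattern. Laffey's constructive version of their theorem \cite{Laffey} uses Hessenberg matrices. It gives $\nu(A)<\infty$ provided that $\gamma>0$ and $\tr A^k>0$ for all $k\geq2$, with a bound that is exponential in $n$ and diverges as one of these traces tends to zero. Laffey starts from a list of eigenvalues. We start from a matrix, which allows us to remove all dependence on the traces. For this, we adapt the power series method of Kim, Ormes and Roush \cite{KOR} to the Hessenberg pattern. We are not aware of an earlier result showing that $\nu$ is unbounded in a fixed dimension.

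\section{Preliminaries}
Inequalities between matrices are entrywise. A square matrix is \emph{Metzler} if it has no negative entry off the diagonal, and \emph{nonderogatory} if each eigenvalue has geometric multiplicity one. A set $(i:j)=\{i,\dots,j\}$ is called an \emph{interval}. We write $X_{U,V}$ for the submatrix with rows $U$ and columns $V$, and $X_U=X_{U,U}$. Further, $\chi_X(z)=\det(zI-X)$, and two matrices are \emph{cospectral} if these polynomials agree. For a matrix named $H$, we abbreviate $\chi_U=\chi_{H_U}$.

The spectral radius is $\rho(X)$, and $\alpha(X)$ is the largest real part of an eigenvalue. The empty matrix has $\chi=1$ and $\rho=0$. If $A\geq0$ has order $n\geq2$ and eigenvalues $\lambda_1\geq|\lambda_2|\geq\dots\geq|\lambda_n|$ with $\lambda_1>0$, its \emph{relative spectral gap} is $\gamma(A)=1-|\lambda_2|/\lambda_1$. The coefficient of $t^k$ in a power series $F$ is $[F]_k$. We use Perron--Frobenius theory in the following form \cite{BP}.

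\begin{prop}[Perron--Frobenius]\label{PF}
Let $M$ be Metzler.
\begin{enumerate}[i.]
\item $\alpha(M)$ is the only eigenvalue with real part $\alpha(M)$, and it equals $\rho(M)$ if $M\geq0$.
\item $\alpha(M_U)\leq\alpha(M)$. Hence, $\chi_{M_U}(z)\geq0$ for $z\geq\alpha(M)$.
\item If $M$ is irreducible, then $\alpha(M)$ is simple and $\alpha(M_U)<\alpha(M)$ for proper subsets $U$.
\item If $M\geq0$ is irreducible with period $p$, then $\det(I-tM)=\det(I-t^pB)$ for a primitive $B$. Primitive matrices of order at least two have a positive gap.
\end{enumerate}
\end{prop}

A matrix $H$ is (upper) \emph{Hessenberg} if $h_{ij}=0$ for $i>j+1$. A walk in its graph can lower the index by at most one per step. Therefore, each cycle occupies an interval $J=(i:j)$ and has the \emph{weight} $w_J=h_{ij}h_{i+1,i}\cdots h_{j,j-1}$. In particular, the irreducible diagonal blocks of $H$ occupy intervals. Expanding the determinant gives
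\begin{equation}\label{eq:cycles}
\det(I-tH)=\sum_{\mathcal F}\prod_{J\in\mathcal F}\bigl(-w_Jt^{|J|}\bigr),
\end{equation}
where $\mathcal F$ runs through the families of pairwise disjoint intervals (see, e.g., \cite{TM}).

All principal minors of $H$ depend only on the weights. Arbitrary weights are attained by putting ones on the subdiagonal and $w_{(i:j)}$ in position $(i,j)$. We call such a matrix \emph{normalized}. It is nonderogatory, and normalizing a nonnegative or Metzler Hessenberg matrix preserves the respective property.

\begin{lem}\label{lem:weights}
Let $H$ be a Metzler Hessenberg matrix and let $z\in\mathbb R$ satisfy $\chi_U(z)\geq0$ for all $U$. If an interval $W$ is partitioned into intervals $W_1,\dots,W_p$, and the interval $J\subset W$ meets at least two of them, then
\begin{equation}\label{eq:weights}
w_J\,\chi_{W\setminus J}(z)\leq\chi_{W_1}(z)\cdots\chi_{W_p}(z).
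\end{equation}
Consequently, a sequence of normalized Metzler Hessenberg matrices of fixed order is bounded if its characteristic polynomials converge.
\end{lem}
\begin{proof}
Cut an interval $W$ into intervals $W'$ and $W''$. Any two intervals that cross the cut intersect, so
\[
\chi_W=\chi_{W'}\chi_{W''}-\sum_{J\subset W\text{ crossing the cut}}w_J\,\chi_{W\setminus J}.
\]
At $z$, both $\chi_W$ and each summand are thus at most $\chi_{W'}\chi_{W''}$. We obtain \eqref{eq:weights} by making first a cut that $J$ crosses and then the remaining cuts.

For the last claim, the diagonal is bounded because $\sum_ih_{ii}^2\leq\tr H^2$. For a fixed large $z$ and $|J|\geq2$, \eqref{eq:weights} then gives $w_J\leq\prod_{i\in J}(z-h_{ii})$.
\end{proof}

We also need three facts on resolvents. The second comes from the path product inequality for inverse $M$-matrices \cite{JS}.

\begin{lem}\label{lem:res}
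Let $X\geq0$ be nonempty and $R(z)=(zI-X)^{-1}$ for $z>\rho(X)$. Then,
\begin{enumerate}[i.]
\item $\chi_X'(z)/\chi_X(z)=\tr R(z)\geq1/(z-\rho(X))$.
\item $0\leq-R'(z)=R(z)^2\leq(\tr R(z))\,R(z)$.
\item $(z-\rho(X))\tr R(z)$ is nondecreasing.
\end{enumerate}
\end{lem}
\begin{proof}
i.: Each eigenvalue $\lambda$ contributes $\re\,(z-\lambda)^{-1}>0$ to the trace.

ii.: By the Neumann series, $R_{ij}$ is a sum of nonnegative terms over the walks from $i$ to $j$. Splitting at the first visit to $k$ shows that the walks through $k$ contribute $R_{ik}R_{kj}/R_{kk}$. Hence, $R_{ik}R_{kj}\leq R_{kk}R_{ij}$, and we sum over $k$.

iii.: Let $V$ consist of the indices other than $i$. The function
\[
1/R_{ii}(z)=z-x_{ii}-X_{\{i\},V}(zI-X_V)^{-1}X_{V,\{i\}}
\]
is positive and concave for $z>\rho(X)$. Its quotient by $z-\rho(X)$ is therefore nonincreasing.
\end{proof}

\section{Nonnegative Hessenberg forms with delays}
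We first bound $\nu$ from above, then from below, and finish with an example. Note that $\nu$ is invariant under positive scaling. Moreover, by taking direct sums, $\nu(A)$ is at most the sum of the values of $\nu$ on the irreducible diagonal blocks of $A$.

Our construction is a Hessenberg version of a reduction in \cite{KOR}. There, a polynomial is realized by dividing it by factors $1-g_j$ until the quotient has no positive coefficient after the constant term.

\begin{lem}\label{lem:chain}
Let $K,L\geq1$ be integers and let $f$ be a real polynomial with $f(0)=1$ and $\deg f\leq K$. Let $g_1,\dots,g_n$ be polynomials of degree at most $L$ with nonnegative coefficients and $g_j(0)=0$. Put
\[
Q_j=\prod_{i>j}(1-g_i),\qquad F_j=f/Q_j,\qquad 0\leq j\leq n.
\]
Assume that $[F_0]_k\leq0$ for $k\geq1$, and that $[F_j]_k\leq0$ for $k>K$ and all $j$. Then, $f(t)=\det(I-tH)$ for a nonnegative Hessenberg matrix $H$ of order $K+(n+1)L$.
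\end{lem}
\begin{proof}
Let $K_j=K+(j+1)L$ and let $P_j$ be the truncation of $F_j$ at degree $K_j$, so that $P_n=f$. Define
\[
r_0=1-P_0,\qquad r_j=(1-g_j)P_{j-1}-P_j,\quad 1\leq j\leq n.
\]
The polynomial $r_0$ has nonnegative coefficients and only terms of degrees $1,\dots,K_0$. For $j\geq1$, the identity $F_j=(1-g_j)F_{j-1}$ shows that $r_j$ only has terms of degrees $K_{j-1}<k\leq K_j$. For these $k$,
\[
[r_j]_k=-[F_j]_k-\sum_{l=1}^L[g_j]_l\,[P_{j-1}]_{k-l}\geq0,
\]
because $k-l>K$.

Let $H$ be the normalized matrix of order $K_n$ with the following weights. The interval $(1:k)$ has weight $[r_0+\dots+r_n]_k$. For $1\leq j\leq n$, the intervals $(K_{j-1}+1:K_{j-1}+l)$, $1\leq l\leq L$, have weights $[g_j]_l$ and form the $j$th group. All other weights vanish.

A disjoint family contains at most one interval $(1:k)$ and at most one interval from each group. If the degree $k$ belongs to $r_j$, then $(1:k)$ meets all intervals in the groups $i\leq j$ and none in the later groups. Hence, \eqref{eq:cycles} yields the telescoping sum
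\[
\det(I-tH)=Q_0-\sum_{j=0}^nr_jQ_j=P_0Q_0-\sum_{j=1}^n(P_{j-1}Q_{j-1}-P_jQ_j)=f.\qedhere
\]
\end{proof}

Suitable polynomials $g_j$ can be read off from $A\in\Rn$. Let $n\geq2$ and $0<\delta\leq1/4$, and suppose that
\begin{equation}\label{eq:hyp}
\parbox{0.82\textwidth}{$1$ is a simple eigenvalue of $A$, while all its other eigenvalues and all eigenvalues of $A_{(1:n-1)}$ have modulus at most $1-4\delta$.}
\end{equation}
Every eigenvalue $\lambda\neq1$ of a leading principal submatrix of $A$ then satisfies
\begin{equation}\label{eq:factor}
\delta\leq|1-\lambda t|\leq2\qquad\text{for }|t|\leq1+3\delta.
\end{equation}
Put $d_j(t)=\det(I-tA_{(1:j)})$, $d_0=1$ and $f=d_n$. By Schur's formula, with $V=(1:j-1)$,
\[
G_j:=1-d_j/d_{j-1}=ta_{jj}+t^2A_{\{j\},V}(I-tA_V)^{-1}A_{V,\{j\}}.
\]
These power series have nonnegative coefficients and converge for $|t|\leq1+3\delta$. Further, $f=\prod_j(1-G_j)$ and $G_n(1)=1$.

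Given $L\geq1$ and $0<\varepsilon<1$, let $g_j$ be the truncation of $G_j$ at degree $L$ for $j<n$, and let $g_n$ be that of $(1-\varepsilon)G_n$. With $F_j$ as in Lemma~\ref{lem:chain} and $\Gamma=\{t:|t|=1+\delta\}$, we set, for $0\leq j<n$,
\[
\mathcal I_{j,k}=\frac1{2\pi\mathrm i}\oint_\Gamma\frac{F_j(t)}{t^{k+1}}\,dt,
\qquad
\kappa_j=\frac{\varepsilon\,\delta^{n-1}}{G_n'(1+\delta)^2\prod_{j<i<n}(1-a_{ii})}.
\]
The factor $1-\varepsilon$ gives each of these $F_j$ a pole just beyond $t=1$, which makes its late coefficients negative.

\begin{lem}\label{lem:crit}
Assume \eqref{eq:hyp} and
\begin{equation}\label{eq:rouche}
(G_j-g_j)(1+\delta)\leq\tfrac12\min\Bigl\{\delta,\ \min_\Gamma|1-G_j|\Bigr\},\qquad1\leq j\leq n.
\end{equation}
Assume further that for each $0\leq j<n$ there is a $\beta_j\leq\frac12\kappa_je^{\delta L/3}$ such that $|\mathcal I_{j,k}|\leq\beta_j(1+\delta)^{-k}$ for all $k>(j+1)L$. Then, $\nu(A)\leq(2n+1)L$.
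\end{lem}
\begin{proof}
Since $G_j-g_j$ has nonnegative coefficients, \eqref{eq:rouche} implies
\begin{equation}\label{eq:half}
|G_j-g_j|\leq\tfrac12|1-G_j|\leq|1-g_j|\qquad\text{on }\Gamma.
\end{equation}
By \eqref{eq:factor} and Rouch\'e's theorem, $1-g_j$ has no zero inside $\Gamma$ for $j<n$, while $1-g_n$ has exactly one zero $\tau$, which is simple. We have $g_n(1)\leq1-\varepsilon$ and
\[
g_n(1+\delta/2)\geq G_n(1+\delta/2)-\delta/2\geq(1+\delta/2)G_n(1)-\delta/2=1.
\]
Thus, $\tau$ is real and $\varepsilon/G_n'(1+\delta)\leq\tau-1\leq\delta/2$.

By \eqref{eq:factor}, $-f(\tau)\geq(\tau-1)\delta^{n-1}$. Also, $0<1-g_i(\tau)\leq1-a_{ii}$ for $i<n$. The residue of $F_j$ at $\tau$ is therefore
\[
\frac{-f(\tau)}{g_n'(\tau)\prod_{j<i<n}(1-g_i(\tau))}\geq\kappa_j.
\]
As $\tau\leq2$ and $(1+\delta)/\tau\geq e^{\delta/3}$, the residue theorem gives
\[
[F_j]_k\leq\beta_j(1+\delta)^{-k}-\kappa_j\tau^{-k-1}\leq0\qquad\text{for }k>(j+1)L.
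\]
Finally, up to degree $L$, the series $F_0$ agrees with
\[
\frac{1-G_n}{1-(1-\varepsilon)G_n}=1-\frac{\varepsilon G_n}{1-(1-\varepsilon)G_n}.
\]
Hence, $[F_0]_k\leq0$ for $1\leq k\leq L$ as well, and Lemma~\ref{lem:chain} applies with $K=nL$.
\end{proof}

Rough estimates now lead to our first main result.

\begin{thm}\label{thm:upper}
$\nu(A)$ is finite for every $A\in\Rn$. If $n\geq2$, $\rho(A)>0$ and $\gamma=\gamma(A)>0$, then
\[
\nu(A)\leq\frac{550\,n^3}{\gamma}\log\frac{24n}{\gamma}.
\]
\end{thm}
\begin{proof}
We start with the bound and scale $A$ to $\rho(A)=1$. Let $A^{(v)}$ arise from $A$ by deleting row and column $v$, and let $\psi_v$ be its characteristic polynomial. Both $\psi_v(1)$ and $\psi_v'(1)$ are sums of principal minors of $I-A$, and so they are nonnegative. Since $\sum_v\psi_v=\chi_A'$ and $\chi_A'(1)>0$,
\[
\sum_v\psi_v'(1)=2\chi_A'(1)\sum_{i\geq2}\frac1{1-\lambda_i}\leq\frac{2n}\gamma\sum_v\psi_v(1).
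\]
Thus, some $v$ has $\psi_v(1)>0$ and $\psi_v'(1)/\psi_v(1)\leq2n/\gamma$. The first inequality gives $\rho(A^{(v)})<1$, and then Lemma~\ref{lem:res} gives $\rho(A^{(v)})\leq1-\gamma/(2n)$. After moving $v$ to the last position, \eqref{eq:hyp} holds with $\delta=\gamma/(8n)$. We choose
\[
\Lambda=(3/\delta)^n,\qquad\varepsilon=1/(8\Lambda^2),\qquad L=\lceil27\delta^{-1}\log\Lambda\rceil.
\]

On $\Gamma$ and at $t=1+3\delta$, all factors $1-\lambda t$ of the $d_j$ have modulus in $[\delta,3]$. Therefore, $|1-G_j|\geq1/\Lambda$ on $\Gamma$ and $G_j(1+3\delta)\leq2\Lambda$. Using $(1+\delta)/(1+3\delta)\leq e^{-\delta}$, we get
\[
(G_j-g_j)(1+\delta)\leq(\varepsilon+e^{-\delta L})\,G_j(1+3\delta)\leq1/(2\Lambda),
\]
which implies \eqref{eq:rouche}. By \eqref{eq:half}, on $\Gamma$,
\[
|F_j|=|d_j|\prod_{i>j}\frac{|1-G_i|}{|1-g_i|}\leq6^n\leq\Lambda,
\]
so we may take $\beta_j=\Lambda$. By convexity, $G_n'(1+\delta)\leq G_n(1+3\delta)/(2\delta)\leq\Lambda^2$, and hence $\kappa_j\geq1/(8\Lambda^7)$. As $e^{\delta L/3}\geq\Lambda^9\geq16\Lambda^8$, Lemma~\ref{lem:crit} yields
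\[
\nu(A)\leq(2n+1)\lceil216\,n^2\gamma^{-1}\log(24n/\gamma)\rceil\leq550\,n^3\gamma^{-1}\log(24n/\gamma).
\]

For finiteness, it suffices to consider an irreducible $A$ with $n\geq2$. By Proposition~\ref{PF} and the case just treated, $\det(I-tA)=\det(I-t^pH)$ for some $p\geq1$ and some nonnegative Hessenberg $H$. Define $\tilde H$, of $p$ times the order of $H$, by assigning the weight $w_{(i:j)}$ of $H$ to the interval $(pi-p+1:pj)$ and weight zero to all other intervals. Then, \eqref{eq:cycles} shows that $\det(I-t\tilde H)=\det(I-t^pH)$.
\end{proof}

Let $Z_m$ denote the nilpotent Jordan block of order $m$, i.e., a line of $m$ delays.

\begin{cor}\label{cor:sim}
Let $A\in\Rn$ be invertible and nonderogatory. Then, $\blkdiag(A,Z_m)$ is similar to a nonnegative Hessenberg matrix if and only if $m\geq\nu(A)$.
\end{cor}
\begin{proof}
Necessity is immediate. If $m\geq\nu(A)$, then padding with zeros and normalizing gives a nonnegative Hessenberg matrix that is cospectral with $\blkdiag(A,Z_m)$. Both matrices are nonderogatory, so they are similar.
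\end{proof}

The assumption that $A$ is nonderogatory cannot be dropped. Let $A$ be the $3\times3$ matrix with zeros on the diagonal and ones elsewhere, which is one of the exceptions found in \cite{GR}. In a nonnegative Hessenberg matrix with nonzero spectrum $2,-1,-1$, these three eigenvalues belong to the same irreducible block. Hence, $-1$ has geometric multiplicity one, whatever the number of delays.

For a sampled Metzler matrix, a finer estimate of $\mathcal I_{j,k}$ removes the logarithm.

\begin{lem}\label{lem:sampled}
For every Metzler $M$ there is a $C$ such that $\nu(I+hM)\leq C/h$ and $\nu(e^{hM})\leq C/h$ for all sufficiently small $h>0$.
\end{lem}
\begin{proof}
We may assume that $M$ is irreducible of order $n\geq2$. By scaling, we may also assume that $\alpha(M)=0$; in the case of $I+hM$, this replaces $h$ by $h/(1+h\alpha(M))$. Let $A=I+hM+O(h^2)$ be either of the two matrices. Choose $a>0$ such that the nonzero eigenvalues of $M$ and all eigenvalues of $M_{(1:n-1)}$ have real part less than $-4a$. Then, \eqref{eq:hyp} holds with $\delta=ah$ for small $h$. In what follows, $c,C>0$ are constants that do not depend on $h$, $L$ or $k$.

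Put $y=1-t$, and let $t\in\Gamma$ or $t=1+3\delta$. Each factor $1-\lambda t$ of a $d_j$ differs from $y$ by at most $Ch$, and both have modulus at least $\delta$. Hence,
\[
|f|\leq C|y|^n,\qquad c|y|\leq|1-G_j|\leq C|y|.
\]
At $t=1+3\delta$, this and $a_{jj}=1+O(h)$ give
\begin{equation}\label{eq:small}
\sum_{l\geq2}[G_j]_l\,(1+3\delta)^l\leq Ch.
\end{equation}
It follows by convexity that $G_n'(1+\delta)\leq C$, and also that
\[
(G_j-g_j)(1+\delta)\leq C\varepsilon+Che^{-\delta L}.
\]
We fix $\varepsilon$ as a sufficiently small constant multiple of $h$. Then, \eqref{eq:rouche} holds whenever $hL$ is large enough. Moreover, $\kappa_j\geq ch^n/h^{n-1-j}=ch^{j+1}$.

Next, let $u_i=(g_i-t)/y$, so that $1-g_i=y(1-u_i)$ and
\[
F_j=fy^{j-n}\prod_{i>j}(1-u_i)^{-1}.
\]
On $\Gamma$, we have $|u_i|\leq Ch/|y|\leq C$ by \eqref{eq:small}, and $|1-u_i|\geq c$ by \eqref{eq:half}. Let $\Pi$ be the Taylor polynomial of total degree $j+1$ of the product, regarded as a function of the $u_i$. On $\Gamma$, the product differs from $\Pi$ by at most $C(h/|y|)^{j+2}$. Therefore,
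\[
|F_j-fy^{j-n}\Pi|\leq Ch^{j+2}|y|^{-2}\qquad\text{on }\Gamma.
\]
The rational function $fy^{j-n}\Pi$ has no finite pole other than $t=1$. Since $u_i=O(|t|^{L-1})$ at infinity, it grows at most like $|t|^{(j+1)L-1}$. Enlarging the contour shows that it does not contribute to $\mathcal I_{j,k}$ for $k>(j+1)L$.

The mean of $|y|^{-2}$ over $\Gamma$ equals $1/((1+\delta)^2-1)\leq C/h$. Thus, we may take $\beta_j=Ch^{j+1}$. Now $\beta_j/\kappa_j$ is bounded, and Lemma~\ref{lem:crit} applies with $L=\lceil C_1/h\rceil$ for a sufficiently large constant $C_1$.
\end{proof}

We turn to the lower bound. The idea is that a Hessenberg realization with $o(1/h)$ states has only boundedly many states that matter on the time scale $1/h$. The next lemma finds them.

\begin{lem}\label{lem:slow}
Let $H\geq0$ have order $N$, spectral radius $1$ and at most $n$ nonzero eigenvalues. Put $R_U(z)=(zI-H_U)^{-1}$, $z_0=1+1/N$ and $c_n=4(n+1)$. Then,
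\begin{equation}\label{eq:trace}
\tr R_U(z)\leq(n+1)N\,\frac{z_0-\rho(H_U)}{z-\rho(H_U)}\qquad\text{for all $U$ and }\rho(H_U)<z\leq z_0.
\end{equation}
Further, there is a set $U$ that omits at most $\log_2(e\,c_n^n)$ indices and satisfies $\rho(H_U)<1-1/(c_nN)$.
\end{lem}
\begin{proof}
By the Neumann series, $\tr R_U(z_0)\leq\tr(z_0I-H)^{-1}\leq N+nN$. Together with Lemma~\ref{lem:res}.iii, this proves \eqref{eq:trace}.

Let $z_1=1+1/(c_nN)$ and $\Phi(U)=\chi_U(z_0)/\chi_U(z_1)$. We have $\Phi(U)\geq1$ by Lemma~\ref{lem:res}.i. Since $|z_0-\lambda|\leq c_n|z_1-\lambda|$ for $|\lambda|\leq1$, the full index set has $\Phi\leq z_0^Nc_n^n\leq e\,c_n^n$.

Suppose that $\rho(H_U)\geq1-1/(c_nN)$. By Lemma~\ref{lem:res}.i,
\[
\tr R_U(z_1)\geq c_nN/2\geq2\tr R_U(z_0).
\]
Hence, $R_U(z_1)_{ii}\geq2R_U(z_0)_{ii}$ for some $i\in U$. As $(R_U)_{ii}=\chi_{U\setminus\{i\}}/\chi_U$, this means that $\Phi(U\setminus\{i\})\leq\Phi(U)/2$. Starting from the full index set, such a deletion can be made at most $\log_2(e\,c_n^n)$ times.
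\end{proof}

The states in $U$ will be eliminated by a Schur complement, as in the theory of nearly reducible Markov chains \cite{Meyer}. What matters here is that this preserves the Hessenberg pattern, and that the error can be controlled although the order grows.

\begin{prop}\label{prop:limit}
Let $M\in\mathbb R^{n\times n}$ be Metzler. Suppose that along a sequence $h\downarrow0$ there are nonnegative matrices $A_h=I+hM+o(h)$ with $h\,\nu(A_h)\to0$. Then, $M$ is cospectral with a Metzler Hessenberg matrix.
\end{prop}
\begin{proof}
Dividing $A_h$ by $\rho(A_h)=1+h\alpha(M)+o(h)$ replaces $M$ by $M-\alpha(M)I$. So we may assume that $\rho(A_h)=1$. For each $h$, let $H$ be a nonnegative Hessenberg matrix of order $N=n+\nu(A_h)$ with $\chi_H=z^{N-n}\chi_{A_h}$. Since $Nh\to0$, we have for each fixed $x\in\mathbb R$
\begin{equation}\label{eq:zoom}
\chi_H(1+hx)=h^n\bigl(\chi_M(x)+o(1)\bigr).
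\end{equation}

By Lemma~\ref{lem:slow}, there exist a subsequence and sets $T=\{t_1<\dots<t_m\}$ of constant size $m$ whose complements $U$ satisfy $(1-\rho(H_U))/h\to\infty$. Among all such subsequences and sets, we choose ones with the least $m$. Note that $m\geq1$, because $\rho(H)=1$. Put $\rho_i=\rho(H_{U\cup\{t_i\}})$. Then,
\begin{equation}\label{eq:rhoi}
\rho_i=1+O(h),
\end{equation}
since otherwise $t_i$ could be removed from $T$ along a further subsequence.

Let $R=R_U$, and let $z$ range over $|z-1|\leq Ch$ for an arbitrary fixed $C$. For small $h$, we have $\rho(H_U)<z\leq z_0\leq z+2/N$, and \eqref{eq:trace} gives
\[
\tr R(z)\leq(n+1)\Bigl(N+\frac2{z-\rho(H_U)}\Bigr)=o(1/h).
\]
Integrating the relations in Lemma~\ref{lem:res}.i and ii from $1$ to $z$, we obtain
\begin{equation}\label{eq:flat}
\chi_U(z)=(1+o(1))\chi_U(1),\qquad(1-o(1))R(1)\leq R(z)\leq(1+o(1))R(1).
\end{equation}

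Now consider the nonnegative $m\times m$ matrix
\[
S(z)=H_T+H_{T,U}R(z)H_{U,T}.
\]
Its entry $(i,j)$ is a sum over the walks from $t_i$ to $t_j$ whose intermediate indices lie in $U$. If $i>j+1$, then every walk from $t_i$ to $t_j$ visits $t_{j+1}$. Hence, $S(z)$ is Hessenberg. By Schur's formula, the principal minors of $zI-S(z)$ are the numbers
\begin{equation}\label{eq:minors}
\chi_{U\cup V}(z)/\chi_U(z),\qquad V\subset T.
\end{equation}
In particular, $S_{ii}(\rho_i)=\rho_i$. Put $s_i=1+(H_{T,U}R(1)^2H_{U,T})_{ii}$. The resolvent identity, \eqref{eq:rhoi} and \eqref{eq:flat} yield
\[
z-S_{ii}(z)=(z-\rho_i)\bigl(1+(H_{T,U}R(z)R(\rho_i)H_{U,T})_{ii}\bigr)=(1+o(1))\,s_i(z-\rho_i).
\]
Let $D=h\diag(s_1,\dots,s_m)$, and define a Metzler Hessenberg matrix $B$ by
\[
b_{ii}=(\rho_i-1)/h,\qquad b_{ij}=S_{ij}(1)/(hs_i)\quad(i\neq j).
\]
We have shown that for $z=1+hx$, each entry of $D^{-1}(zI-S(z))$ is $1+o(1)$ times the corresponding entry of $xI-B$.

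The matrix $D^{-1}(I-S(1))$ has a bounded diagonal by \eqref{eq:rhoi} and nonnegative principal minors by \eqref{eq:minors}. Its negative agrees with $B$ off the diagonal. Applying \eqref{eq:weights} to that negative, with $z=0$ and $W=J$ partitioned into single indices, shows that all weights of $B$ are bounded. Along a subsequence, they converge to the weights of a normalized Metzler Hessenberg matrix $B_\ast$. Consequently,
\[
\det\bigl(D^{-1}(zI-S(z))\bigr)\to\chi_{B_\ast}(x)\qquad\text{for }z=1+hx.
\]
By \eqref{eq:zoom}, \eqref{eq:flat} and \eqref{eq:minors}, the same determinant equals $\theta\,(\chi_M(x)+o(1))$, where $\theta=h^n/(\chi_U(1)\det D)$ does not depend on $x$. Evaluating at one large $x$ shows that $\theta$ has a finite positive limit. Thus, $\chi_{B_\ast}$ is a multiple of $\chi_M$. Both are monic, so they are equal.
\end{proof}

The two bounds combine to the announced dichotomy.

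\begin{thm}\label{thm:dichotomy}
Let $M$ be Metzler.
\begin{enumerate}[i.]
\item If $M$ is cospectral with a Metzler Hessenberg matrix, then $\nu(I+hM)=0$ for all sufficiently small $h>0$.
\item Otherwise, there are $c,C>0$, depending on $M$, such that for all sufficiently small $h>0$,
\[
c/h\leq\nu(I+hM)\leq C/h\qquad\text{and}\qquad c/h\leq\nu(e^{hM})\leq C/h.
\]
\end{enumerate}
\end{thm}
\begin{proof}
i.: If $B$ is a Metzler Hessenberg matrix cospectral with $M$, then $I+hB\geq0$ for small $h$.

ii.: The upper bounds are Lemma~\ref{lem:sampled}. If one of the lower bounds failed for every $c$, then $h\nu\to0$ along a sequence $h\downarrow0$, contradicting Proposition~\ref{prop:limit}.
\end{proof}

For nonderogatory $M$, the first case holds precisely when $M$ is similar to a Metzler Hessenberg matrix, which is the property studied in \cite{GR}. It remains to show that the second case occurs. To this end, consider a Markov generator in which three triangles share a hub:
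\[
M_\varepsilon=\begin{pmatrix}
C_4&0&0&\frac\varepsilon{16}e_3\\[2pt]
0&C_5&0&\frac\varepsilon{25}e_3\\[2pt]
0&0&C_6&\frac\varepsilon{36}e_3\\[2pt]
\frac{10}3e_1^{\mathsf T}&\frac{10}3e_1^{\mathsf T}&\frac{10}3e_1^{\mathsf T}&-10
\end{pmatrix},\qquad
C_r=\begin{pmatrix}-r&r&0\\0&-r&r\\r-\varepsilon/r^2&0&-r\end{pmatrix}.
\]
Here, $e_1,e_3\in\mathbb R^3$ are canonical unit vectors and $\varepsilon\geq0$ is small. The row sums vanish, so $\alpha(M_\varepsilon)=0$. With $q_r(z)=(z+r)^3-r^3$, Schur's formula gives
\[
\chi_{M_\varepsilon}(z)=\Bigl(z+10-\frac{10}3\sum_{r=4}^6\frac\varepsilon{q_r(z)+\varepsilon}\Bigr)\prod_{r=4}^6(q_r(z)+\varepsilon).
\]
Let $\omega=e^{2\pi\mathrm i/3}$ and $z_r=r(\omega-1)$. For $\varepsilon=0$, the eigenvalues are $0,0,0,-10$ and the three pairs $z_r,\bar z_r$. For small $\varepsilon>0$, the simple eigenvalue $z_r$ moves to
\[
\zeta_r=z_r+\frac\varepsilon{3r^2\omega^2}\Bigl(\frac{10}{3(z_r+10)}-1\Bigr)+O(\varepsilon^2).
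\]
Put $\ell(z)=\re z+\sqrt3\im z=-2\re(\omega z)$. We have $\ell(z_r)=0$ and $\re\bigl(\omega^2/(z_r+10)\bigr)=-5/|z_r+10|^2$, where $|z_r+10|^2=28,25,28$ for $r=4,5,6$. Therefore,
\begin{equation}\label{eq:push}
\ell(\zeta_r)=\eta_r\varepsilon+O(\varepsilon^2),\qquad\eta_r=\frac1{3r^2}\Bigl(\frac{100}{3|z_r+10|^2}-1\Bigr)>0.
\end{equation}

In contrast, let $B$ be a $3\times3$ Metzler matrix with eigenvalues $\alpha(B),\zeta,\bar\zeta$. The inequality $3\tr B^2\geq3\sum_ib_{ii}^2\geq(\tr B)^2$ gives $(\alpha(B)-\re\zeta)^2\geq3(\im\zeta)^2$. This is the classical restriction (cf.\ \cite{LL})
\begin{equation}\label{eq:sector}
\ell(\zeta)\leq\alpha(B).
\end{equation}
So each of the three triangles needs the hub to produce its eigenvalue $\zeta_r$. In a Hessenberg ordering, however, the hub has only two neighbors. The following proof makes this precise.

\begin{thm}\label{thm:example}
For every $n\geq10$, the Metzler matrices that are not cospectral with a Metzler Hessenberg matrix form a nonempty relatively open subset of the $n\times n$ Metzler matrices. It contains $\blkdiag(M_\varepsilon,0)$ for all sufficiently small $\varepsilon>0$.
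\end{thm}
\begin{proof}
By Lemma~\ref{lem:weights}, the characteristic polynomials of $n\times n$ Metzler Hessenberg matrices form a closed set, which proves openness.

Let $p_\varepsilon=z^{n-10}\chi_{M_\varepsilon}$. Assume that along a sequence $\varepsilon\downarrow0$ there are normalized Metzler Hessenberg matrices $H$ with $\chi_H=p_\varepsilon$. Then, $\alpha(H)=0$ and $\chi_U(0)\geq0$ for all $U$. By Lemma~\ref{lem:weights}, we may assume that $H\to H_0$, where $\chi_{H_0}=p_0$. By a \emph{block} we mean an irreducible diagonal block of $H_0$, or the interval that it occupies.

First, we determine the blocks. The eigenvalue $0$ of $H_0$ has multiplicity $s=n-7$. Thus, exactly $s$ blocks have $\alpha=0$, and we call them \emph{main}. Any other block has $\alpha=-10$, and since $\re z_r>-10$, it is the $1\times1$ block $(-10)$.

Each block $B$ satisfies $\tr(B+7I)^2\geq0$. The eigenvalues $0$ and $-10$ contribute $49$ and $9$ to this trace, whereas the three pairs contribute $-22$, $-37$ and $-46$. As $49+9-22-37<0$, the pairs lie in three different main blocks. The eigenvalue $-10$ either belongs to a main block, or it forms a block with at most two neighbors. In both cases, there is a block $X$ of order three, with eigenvalues $0,z_r,\bar z_r$ for some $r$, all of whose neighboring blocks are main.

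Next, we show that $\chi_X(0)=O(\varepsilon)$. The coefficient of $z^{s-1}$ in $p_\varepsilon$ is $O(\varepsilon)$. It is also the sum of the nonnegative numbers $\chi_U(0)$ over all $U$ that omit $s-1$ indices. Let $U$ omit, from each main block other than $X$, the index closest to $X$. Then, $U$ contains no index adjacent to $X$, so
\[
\chi_X(0)\,\chi_{U\setminus X}(0)=\chi_U(0)=O(\varepsilon).
\]
Since $U\setminus X$ contains no entire main block, $\chi_{U\setminus X}(0)$ has a positive limit by Proposition~\ref{PF}. This proves the claim.

Now let $J$ be an interval that meets both $X$ and its complement $X^c$. Then, $J$ meets a second main block $Y$. We apply \eqref{eq:weights} at $z=0$ to the union $W$ of the blocks that $J$ meets. The set $W\setminus J$ contains no entire block, so $\chi_{W\setminus J}(0)$ has a positive limit. Since $\chi_Y(0)\to0$, it follows that
\[
w_J=O\bigl(\chi_X(0)\chi_Y(0)\bigr)=o(\varepsilon).
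\]
All weights are bounded, and hence \eqref{eq:cycles} gives $p_\varepsilon=\chi_X\chi_{X^c}+o(\varepsilon)$ coefficientwise.

Finally, $z_r$ is a simple root of $p_0$, so $\chi_{X^c}(\zeta_r)$ has a nonzero limit. Thus, $\chi_X(\zeta_r)=o(\varepsilon)$. As $\chi_X$ tends to $q_r$, which has simple roots, $H_X$ has an eigenvalue $\zeta=\zeta_r+o(\varepsilon)$. By \eqref{eq:push}, $\ell(\zeta)>0$ for small $\varepsilon$. But \eqref{eq:sector} gives $\ell(\zeta)\leq\alpha(H_X)\leq0$, a contradiction.
\end{proof}

\begin{cor}
Let $n\geq10$. Then, $\nu$ is unbounded on the positive invertible $n\times n$ matrices with distinct eigenvalues. Moreover, there are $c,C>0$, depending on $n$, such that for all sufficiently small $\gamma>0$,
\[
\frac c\gamma\leq\max\bigl\{\nu(A):A\in\Rn,\ \gamma(A)\geq\gamma\bigr\}\leq\frac C\gamma\log\frac1\gamma.
\]
\end{cor}
\begin{proof}
The open set in Theorem~\ref{thm:example} contains an $M$ with positive off-diagonal entries and distinct eigenvalues. For small $h$, the matrix $I+hM$ is positive and invertible, has distinct eigenvalues, and satisfies $\gamma(I+hM)\geq ah$ for some $a>0$. Theorem~\ref{thm:dichotomy} with $h=\gamma/a$ gives the first claim and the lower bound. The upper bound follows from Theorem~\ref{thm:upper}.
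\end{proof}

\section{Concluding remarks}
The nonzero spectrum of a nonnegative matrix can always be realized in nonnegative Hessenberg form, but from dimension ten on, the required order is not bounded by any function of the dimension. For the Euler discretization of a fixed Metzler matrix, the spectral version of the Metzler Hessenberg problem of \cite{GR} decides whether small steps require no delays or a number proportional to the sampling rate.

Three questions are left open. The least dimension in which $\nu$ is unbounded lies between $6$ and $10$, where the lower estimate follows from \cite{VG}, and we have not determined it. We also do not know whether the logarithm in Theorem~\ref{thm:upper} is necessary. Lastly, one may ask whether $h\,\nu(I+hM)$ converges as $h\to0$. Its limit would measure, in units of time, how far a Metzler spectrum is from having a Metzler Hessenberg realization.

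\end{document}
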